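# Hamilton-Jacobi-Bellman Equations with No Condition at Infinity: Two Sharp Noise Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undiscounted nonautonomous Hamilton-Jacobi-Bellman equation on $(0,\infty)\times A$, where $A$ is a compact state constraint satisfying an outward pointing condition. The data are bounded, measurable in time, Lipschitz in the state, and satisfy the usual convexity assumption. We prescribe nothing at $t=\infty$. Instead we perturb the running cost by a Gaussian potential that is white in time, $C^2$ and nondegenerate in space, and has bounded amplitude $\sigma(t)$. If $\int_0^\infty\sigma^2=\infty$, then almost surely there is at most one equicontinuous solution, up to constants. Under a rejoining assumption on trajectories, there is exactly one lower semicontinuous solution, up to constants. If instead the system is controllable in bounded time and fully controllable near one point, and $\sigma$ is nonincreasing, the latter conclusion holds when $\limsup_{t\to\infty}\sigma(t)^2\log t=\infty$. Each condition on $\sigma$ is necessary for uniqueness throughout its class of problems.

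## 1 Introduction

Viscosity solutions [10] characterize the value function of a control problem through its Hamilton-Jacobi-Bellman (H-J-B) equation. The theory was extended to state constraints in [26], to lower semicontinuous solutions in [2, 15], and to time-measurable data by means of normals to the epigraph in [18]. Basco and Frankowska [4] combined these three features with an infinite horizon. They showed that the value function is the only weak solution that vanishes at infinity and whose domain, for large times, contains that of the value function. For existence they assume that the running cost is dominated by an integrable function of time. Vanishing at infinity is also the terminal condition in [3, 6, 25].

Without discounting the total cost usually diverges, and no terminal condition suggests itself. The equation still has solutions, but it may have many, and different solutions may select different trajectories. This is related to the well-known multiplicity of optimality criteria for undiscounted problems [8]. We ask when the equation determines its solution with no information from infinity.

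Perturbations are known to help. Generic uniqueness and turnpike results appear in [24, 27]. For equations on the torus driven by a *stationary* random force, uniqueness of global solutions up to constants is the "one force, one solution" principle [13, 14, 21, 22]. A stationary force, however, never dies out. We allow the force to vanish at infinity, assume no recurrence of the Hamiltonian in time, and determine how fast the force may decay.

Our equation is
$$-\partial_tW+\mathscr H(t,x,-\nabla_xW)=\partial_t\Phi(t,x)\quad\text{on }(0,\infty)\times A,\tag{1}$$
where $\partial_t\Phi$ is a spatially nondegenerate white noise of bounded amplitude $\sigma(t)$. The set $A$ is compact, the data are bounded, and the outward pointing condition of [4] holds. Solutions take their boundary values from the interior. We find two thresholds.

* For equicontinuous solutions the threshold is $\int_0^\infty\sigma^2=\infty$, with no further controllability assumption. If neighboring trajectories can rejoin at small cost, it is the threshold for all lower semicontinuous solutions.
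* For systems that are controllable in bounded time and fully controllable near one point, and for nonincreasing $\sigma$, the threshold for lower semicontinuous solutions is $\limsup_{t\to\infty}\sigma(t)^2\log t=\infty$.

Thus $\sigma(t)=(1+t)^{-\alpha}$ suffices in the first setting exactly when $\alpha\le1/2$, while no $\alpha>0$ suffices in the second. Discontinuous solutions are responsible for the difference.

The first result comes from a Gaussian integration by parts, in a direction given by the difference of the two solutions being compared. The underlying idea, that a bounded energy difference cannot have fluctuations of unbounded variance, is due to Imry and Ma and was made rigorous for lattice systems in [1]. Sufficiency in the second result adapts the bottleneck argument for random Lagrangian systems [14, 21], and the condition resembles the cooling schedules of [19]. Unlike the stationary results, our theorems assume infinitely many noise modes.

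Section 2 fixes notation and describes the noise. The theorems are stated in Section 3 and proved in Section 4. Section 5 gives consequences for optimal trajectories and for the vanishing discount limit.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $T_K(x)$ and $N_K(x)$ for the contingent and limiting normal cones, and $K^-$ for the negative polar cone. Local absolute continuity of set-valued maps is meant as in [4, Definition 2.1]. It includes nonempty closed values, and it holds for maps with such values that are locally Lipschitz in the Hausdorff distance.

Let $A\subset\mathbb R^n$ be nonempty and compact. We denote by $\mathcal G$ the set of lower semicontinuous $g:A\to\mathbb R\cup\{+\infty\}$ with $g\not\equiv+\infty$. For bounded $g$ put $\operatorname{osc}g=\sup g-\inf g$.

A *modulus* is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A real-valued $g$ *has modulus* $\omega$ if $|g(x)-g(y)|\le\omega(|x-y|)$ on $A$. We call $W:[0,\infty)\times A\to\mathbb R$ *equicontinuous* if the functions $W(t,\cdot)$, $t\ge0$, have a common modulus.

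Every sequence of functions on $A$ has a $\Gamma$-convergent subsequence. The limit is lower semicontinuous and the infima converge to its minimum [11].

Let $E$ be the separable Banach space of $C^2$ functions on $\mathbb R^n$ that vanish at infinity together with their first two derivatives. Its norm is $\|h\|_E=\max_{j\le2}\sup|\nabla^jh|$. Let $\Xi$ be an $E$-valued Brownian motion, and let $(E_0,|\cdot|_0)$ be the Cameron-Martin space of $\Xi(1)$. We always assume:

**(N)** $E_0$ is dense in $E$ for the supremum norm.

An example is $\Xi=\sum_j2^{-j}\beta_je_j$, with independent real Brownian motions $\beta_j$ and a sequence $(e_j)$ dense in the unit ball of $E$.

Fix a deterministic measurable $\sigma:[0,\infty)\to[0,\bar\sigma]$ and set
$$a(t)=\int_0^t\sigma^2,\qquad\Phi(t)=\Xi(a(t)).$$
Then $\Phi$ has the law of $\int_0^\cdot\sigma\,d\Xi$. For any continuous path $\Psi$ in $E$ put
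$$\|\Psi\|_{s,t}=\max_{s\le r\le t}\|\Psi(r)-\Psi(s)\|_E,\qquad[\Psi]_{s,t}=\sup_{s\le r<r'\le t}\frac{\|\Psi(r')-\Psi(r)\|_E}{(r'-r)^{1/3}}.$$
For $h\in E_0$ and a bounded measurable $\theta$ vanishing outside $[s,t]$, define
$$\psi(r)=\Big(\int_0^r\theta\,da\Big)h,\qquad|\psi|^2=|h|_0^2\int\theta^2\,da.\tag{2}$$
We use three standard facts about Gaussian measures [7].

**(G1)** There is a centered Gaussian variable $X_\psi$ of variance $|\psi|^2$, depending only on the increments of $\Phi$ on $[s,t]$, with the following property. If a measurable functional $F$ is locally Lipschitz along lines parallel to $\psi$, then $D_\psi F=\frac d{d\varepsilon}F(\Phi+\varepsilon\psi)|_{\varepsilon=0}$ exists almost surely. If $F$ and $D_\psi F$ are square integrable, then $\mathbb E D_\psi F=\mathbb E[FX_\psi]$. (For $|\psi|>0$ this is a one-dimensional statement, since $\Phi-X_\psi\psi/|\psi|^2$ is independent of $X_\psi$.)

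**(G2)** For $\eta>0$ we have $\mathbb P(\|\Phi-\psi\|_{s,t}\le\eta)\ge c\,e^{-|\psi|^2/2}$, where $c>0$ depends only on $\eta$, $\bar\sigma$, $t-s$ and the law of $\Xi$.

**(G3)** There are $c,C>0$ with $\mathbb P(\|\Phi\|_{s,t}>y)\le C\exp\big(-cy^2/(a(t)-a(s))\big)$. Moreover $\sup_t\mathbb E[\Phi]_{t,t+\ell}^2<\infty$ for each $\ell$, with a bound that depends on $\sigma$ only through $\bar\sigma$.

## 3 Main Results

A trajectory-control pair is *feasible* on an interval if it satisfies there
$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad x(t)\in A.$$
The running cost is $L$, and $\mathscr H(t,x,p)=\sup_{u\in U(t)}(\langle f(t,x,u),p\rangle-L(t,x,u))$. Our basic assumptions are those of [4], with bounded data and no integrability at infinity.

**(h)** $A$ is compact, and $U$ is measurable with nonempty closed values in $\mathbb R^m$. The maps $f,L$ are Lebesgue-Borel measurable in $(t,u)$. For some $M$ and all $t\ge0$, $u\in U(t)$, the maps $f(t,\cdot,u)$ and $L(t,\cdot,u)$ are bounded by $M$ and $M$-Lipschitz on $\mathbb R^n$. For all $(t,x)$, the set $\{(f,L)(t,x,u):u\in U(t)\}$ is closed, and its sum with $\{0\}\times[0,\infty)$ is convex.

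**(OPC)** There are $\eta,r>0$ with the following property. For $y\in\partial A+\eta\mathbb B$, let $\mathcal N(y)$ be the set of unit vectors lying in $\overline{\rm co}\,N_A(x)$ for some $x\in\partial A$ with $|x-y|\le\eta$. For a.e. $t$, all such $y$, and all $v\in f(t,y,U(t))$ with $\inf_{\nu\in\mathcal N(y)}\langle\nu,v\rangle\le0$, some $w\in f(t,y,U(t))$ satisfies
$$\langle\nu,w\rangle\ge r,\qquad\langle\nu,w-v\rangle\ge r\qquad\forall\,\nu\in\mathcal N(y).$$

Some statements use one of two further assumptions, *rejoining* and *controllability*.

**(R)** There are $T_0>0$ and a modulus $\mu$ with the following property. For every $t\ge0$, every feasible $(x,u)$ on $[t,t+T_0]$ and every $y_0\in A$, there is a feasible $(y,v)$ with $y(t)=y_0$ and $y(t+T_0)=x(t+T_0)$ such that
$$\max\Big\{\|y-x\|_\infty,\ \int_t^{t+T_0}\big(L(s,y,v)-L(s,x,u)\big)ds\Big\}\le\mu(|y_0-x(t)|).$$

**(C)** There is $T_0>0$ such that, on every interval of length $T_0$, any point of $A$ can be steered to any point of $A$ by a feasible trajectory. Moreover, there is a ball $x_*+r_*\mathbb B\subset A$, with $r_*>0$, on which $r_*\mathbb B\subset f(t,x,U(t))$ for all $t$.

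To interpret (1), put $Z=W+\Phi$. Formally $-\partial_tZ+\mathscr H(t,x,\nabla\Phi-\nabla Z)=0$. This is the H-J-B equation for the time-measurable cost
$$L^\Phi(t,x,u)=L(t,x,u)-\langle\nabla\Phi(t,x),f(t,x,u)\rangle.$$
Let $H^\Phi(t,x,p,q)=\sup_{u\in U(t)}\big(\langle f(t,x,u),p\rangle-qL^\Phi(t,x,u)\big)$.

**Definition 3.1.** Fix a path $\Phi$. A function $W:[0,\infty)\times A\to\mathbb R\cup\{+\infty\}$ is a *weak solution* of (1) if $Z=W+\Phi$ satisfies the following.

(a) The map $t\rightsquigarrow\operatorname{epi}Z(t,\cdot)$ is locally absolutely continuous.

(b) For a.e. $t$, all $x\in\operatorname{dom}Z(t,\cdot)$ and all $(p_t,p_x,q)\in T_{\operatorname{epi}Z}(t,x,Z(t,x))^-$,
$$-p_t+H^\Phi(t,x,-p_x,-q)\ge0,$$
with equality when $x\in\operatorname{int}A$.

(c) For all $t>0$ and $x\in A$, $\ \liminf_{s\to t-,\ y\to x,\ y\in\operatorname{int}A}Z(s,y)=Z(t,x)$.

Conditions (a) and (b) are those of [4, Theorem 3.3], and (c) is the regularity condition in [4, Remarks 3.4-(iii)]. The definition is pathwise: $W$ need not depend measurably on $\Phi$.

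The total cost of a feasible pair on $[s,t]$ is $J_{s,t}(x,u)=\int_s^tL(r,x,u)\,dr+I_{s,t}(\Phi,x)$, where
$$I_{s,t}(\Phi,x)=\Phi(t,x(t))-\Phi(s,x(s))-\int_s^t\langle\nabla\Phi(r,x(r)),x'(r)\rangle\,dr.$$
For $g\in\mathcal G$ define
$$S_{s,t}g(y)=\inf\{J_{s,t}(x,u)+g(x(t)):(x,u)\text{ feasible on }[s,t],\ x(s)=y\}.$$
Under (R) or (C) these functions are bounded when $t-s\ge T_0$. The influence of the terminal cost is then measured by
$$\Delta(s,t)=\sup_{g,g'\in\mathcal G}\operatorname{osc}(S_{s,t}g-S_{s,t}g').$$
We say that **(U)** holds if, almost surely, (1) has a real-valued weak solution, every weak solution differs from it by a constant, and $\lim_{T\to\infty}\Delta(s,T)=0$ for all $s$.

**Theorem 3.2.** *Assume* (N).

*(i) Assume* (h), (OPC) *and $\int_0^\infty\sigma^2=\infty$. Then, almost surely, any two equicontinuous weak solutions differ by a constant.*

*(ii) Assume* (h), (OPC) *and* (R). *For every $\delta>0$ there is $\Lambda$, depending on $\sigma$ only through $\bar\sigma$, such that*
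$$\int_s^T\sigma^2\ge\Lambda\quad\Longrightarrow\quad\mathbb P(\Delta(s,T)>\delta)\le\delta.$$
*If $\int_0^\infty\sigma^2=\infty$, then* (U) *holds.*

*(iii) The problem $A=U(t)=\mathbb B$, $f=u$, $L=|u|$ satisfies* (h), (OPC) *and* (R). *If $\int_0^\infty\sigma^2<\infty$, then almost surely it has infinitely many equicontinuous weak solutions, no two of which differ by a constant.*

**Theorem 3.3.** *Assume* (N), *and let $\sigma$ be nonincreasing. The following statements are equivalent:*

*(i) $\limsup_{t\to\infty}\sigma(t)^2\log t=\infty$;*

*(ii)* (U) *holds in every dimension, for every such noise and every problem satisfying* (h), (OPC) *and* (C).

*More precisely, suppose that (i) fails. Then for every such noise on $\mathbb R^2$ there is an autonomous problem on an annulus, satisfying* (h), (OPC) *and* (C), *that almost surely has two real-valued weak solutions with nonconstant difference.*

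**Remarks 3.4.**

(i) Theorem 3.2-(i) does not assert that an equicontinuous solution exists. Weak solutions always exist, by Proposition 4.3.

(ii) Assumption (R) allows costs that are nonconvex in $x$ and have many competing wells; see Example 4.6.

(iii) Condition (c) cannot be dropped. In the problem of Theorem 3.2-(iii), let $Z$ equal $0$ at one boundary point and $+\infty$ elsewhere. Then $Z$ satisfies (a) and (b) for every $\Phi$.

## 4 Proofs

Throughout, (h) and (OPC) hold. The quantity $I_{s,t}(\Psi,x)$ is linear in $\Psi$, additive over adjacent intervals, and zero when $\Psi$ is constant in time. Hence it depends only on the increments of $\Psi$ on $[s,t]$. For feasible $x$, and $\psi$ as in (2),
$$|I_{s,t}(\Psi,x)|\le(1+M(t-s))\|\Psi\|_{s,t},\qquad I_{s,t}(\psi,x)=\int_s^t\theta(r)h(x(r))\,da(r).\tag{3}$$
If $x,y$ are feasible and $d=\|x-y\|_\infty$, then
$$|I_{s,t}(\Psi,x)-I_{s,t}(\Psi,y)|\le(1+2M)(t-s+\operatorname{diam}A)\,[\Psi]_{s,t}\,d^{1/3}.\tag{4}$$
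Indeed, for $d>0$ split $[s,t]$ into at most $1+(t-s)/d$ intervals of length at most $d$. On each of them subtract from $\Psi$ its initial value. Each interval then contributes at most $[\Psi]_{s,t}d^{1/3}(d+2Md)$.

The next lemma is the backward neighboring feasible trajectory theorem [5, Theorem 2]; see also [16]. As in [4, Section 4], it is applied to the system augmented by the cost $L^\Phi$. The reference trajectory is the one with control $u$ and endpoint $y_1$, which is within $C|y_1-x(t)|$ of $x$ by Gronwall's lemma.

**Lemma 4.1.** *Fix $\Phi$ and $0<\ell\le T$. There is $\beta$ with the following property. Let $(x,u)$ be feasible on $[t-\ell,t]\subset[0,T]$, let $y_1\in A$, and let $\rho>|y_1-x(t)|$. Then there is a feasible pair $(y,v)$ with $y(t)=y_1$, $y([t-\ell,t))\subset\operatorname{int}A$, and*
$$\|y-x\|_\infty+|J_{t-\ell,t}(y,v)-J_{t-\ell,t}(x,u)|\le\beta\rho.$$
*Moreover, every point of $A$ is the endpoint of a feasible trajectory on $[t-\ell,t]$ that lies in $\operatorname{int}A$ before time $t$.*

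By the convexity in (h), feasible trajectories on a compact interval form a compact set, and the least cost of a trajectory is attained and lower semicontinuous. Together with Lemma 4.1, this shows that $S_{s,t}$ maps $\mathcal G$ into $\mathcal G$ and that its infimum is attained when finite.

Also $S_{s,t}S_{t,T}=S_{s,T}$, and each $S_{s,t}$ preserves order and commutes with adding constants. So it increases neither the supremum norm nor the oscillation of a difference. In particular, under (R) or (C),
$$\Delta(s,T)\le\Delta(s',T')\qquad\text{if }[s',T']\subset[s,T]\text{ and }T'-s'\ge T_0.\tag{5}$$

The following proposition is proved in the Appendix.

**Proposition 4.2.** *$W$ is a weak solution if and only if $W(t,\cdot)\in\mathcal G$ and $W(s,\cdot)=S_{s,t}W(t,\cdot)$ for all $0\le s\le t$.*

**Proposition 4.3.** *Fix $\Phi$ and $s\ge0$. Let $T_j\to\infty$, $g_j\in\mathcal G$ and $m_j\in\mathbb R$ be such that $\min S_{s,T_j}g_j-m_j$ is bounded. Then a subsequence of $S_{s,T_j}g_j-m_j$ $\Gamma$-converges to $W(s,\cdot)$, for some weak solution $W$.*

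*Proof.* Each $S_{t,t'}:\mathcal G\to\mathcal G$ is continuous for $\Gamma$-convergence. The lower bound follows from compactness of trajectories and lower semicontinuity of the cost. For the upper bound, take an optimal pair for the limit function and a recovery sequence at its endpoint. Lemma 4.1 gives feasible pairs ending at these points, whose initial points and costs converge.

Every point is the endpoint of a feasible trajectory, so $|\min S_{s,k}g-\min g|\le\sup|J_{s,k}|$. Hence the minima of $S_{k,T_j}g_j-m_j$ are bounded for each integer $k\ge s$. Along a diagonal subsequence these functions $\Gamma$-converge to some $W_k\in\mathcal G$, and $W_k=S_{k,k+1}W_{k+1}$. Put $W(t,\cdot)=S_{t,k}W_k$ for large $k$, and apply Proposition 4.2. □

Under (R) or (C), Proposition 4.2 shows that weak solutions $W,W'$ are real valued and satisfy $\operatorname{osc}(W-W')(s,\cdot)\le\Delta(s,T)$. If they differ by a constant at one time, they differ by the same constant at all earlier times. Therefore **(U) holds as soon as $\Delta(s,T)\to0$ almost surely for every integer $s$.**

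We prove parts (i) and (ii) of Theorem 3.2 together, by considering two cases.

*Case I.* Let $\omega$ be any deterministic modulus. Put $Pg(x)=\min_{y\in A}\{g(y)+\omega(|x-y|)\}$, $T_0=1$ and $Y_t=1$. Then $Pg$ has modulus $\omega$, and $P$ fixes every function with modulus $\omega$.

*Case II.* Assume (R). Let $P$ be the identity and put $Y_t=1+[\Phi]_{t,t+T_0}$. By (R) and (4), there is a deterministic modulus $\omega=\mu+C\mu^{1/3}$ such that
$$S_{t,t+T_0}g\ \text{ has modulus }Y_t\,\omega\qquad\forall\,g\in\mathcal G.\tag{6}$$

In both cases $\sup_t\mathbb EY_t^2<\infty$. Given a partition $s=t_0<\dots<t_N=T$, put
$$Q_k=PS_{t_k,t_{k+1}},\qquad Q=Q_0\cdots Q_{N-1}.$$
For $g\in C(A)$, the function $Q_k\cdots Q_{N-1}g$ is bounded and lower semicontinuous. By (3), it is a Lipschitz function of the increments of $\Phi$ on $[t_k,T]$. It has modulus $Y_{t_k}\omega$ whenever $t_k\le T-T_0$.

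The next lemma is the main estimate. In it and in Lemma 4.5, the constants depend on $\sigma$ only through $\bar\sigma$, and they do not depend on $s$ or $T$.

**Lemma 4.4.** *For all $K\ge1$ and $\varepsilon>0$ there are $\tau,\Lambda>0$ with the following property. Suppose that the partition has mesh at most $\tau$ and that $a(T)-a(s)\ge\Lambda$. Let $g^1,g^2\in C(A)$ be deterministic, with $\|g^2-g^1\|_\infty\le K$. Then $w=Qg^2-Qg^1$ satisfies*
$$\mathbb E|w(x)-w(y)|^2\le\varepsilon\qquad\forall\,x,y\in A.$$

*Proof.* Below, $C$ depends only on $K$, $\omega(\operatorname{diam}A)$ and a bound for $\sup_t\mathbb EY_t^2$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$. Put
$$W^i_k=Q_k\cdots Q_{N-1}g^i,\qquad w_k=W^2_k-W^1_k,\qquad a_k=a(t_{k+1})-a(t_k),\qquad\bar a=\sum_ka_k.$$
Then $|w_k|\le K$ and $w_0=w$.

*Step 1: choice of directions.* Fix $\delta\in(0,1)$. By (N) and Ascoli's theorem there is a finite set $\mathcal F\subset E_0$ such that every function on $A$ that is bounded by $K$ and has modulus $2\omega/\delta$ is uniformly within $\delta$ of an element of $\mathcal F$. We may assume that the elements of $\mathcal F$ are bounded by $K+1$ on $A$. Choose $\tau\le1$ and $\Lambda$ so that
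$$\tau M\|h\|_E\le\delta,\qquad|h|_0\le\delta\sqrt\Lambda\quad(h\in\mathcal F),\qquad\bar\sigma^2(T_0+1)\le\delta\Lambda.$$
In particular $T-s\ge T_0$.

Suppose that $t_{k+1}\le T-T_0$ and that some element of $\mathcal F$ is within $\delta$ of $w_{k+1}$. Let $h_k$ be the first such element, and put $e_k=\delta$. In all other cases put $h_k=0$ and $e_k=K$. Then $\sup_A|h_k-w_{k+1}|\le e_k$, and $h_k$ is a measurable function of the increments of $\Phi$ *after* $t_{k+1}$.

For $t_{k+1}\le T-T_0$ we have $\mathbb P(e_k=K)\le\mathbb P(Y_{t_{k+1}}>1/\delta)\le C\delta$. The sum of $a_k$ over the remaining indices is at most $\delta\bar a$. Thus
$$e:=\delta+\frac1{\bar a}\sum_ka_ke_k\qquad\text{satisfies}\qquad\mathbb Ee\le C\delta.$$

*Step 2: integration by parts.* Let $\psi_k$ be given by (2) with $h=h_k$ and $\theta=\mathbf 1_{[t_k,t_{k+1}]}$. Put $DF=\bar a^{-1}\sum_kD_{\psi_k}F$. We apply $D$ only to Lipschitz functionals of the increments on $[s,T]$ and to products of two of them. So the integrability required in (G1) holds.

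Adding a multiple of $\psi_k$ to $\Phi$ does not change $h_k$. Applying (G1) to $F\mathbf 1_{\{h_k=h\}}$ and summing over $h$ gives $\mathbb ED_{\psi_k}F=\mathbb E[FX_k]$, where $X_k=X_{\psi_k}$.

The variable $X_k$ depends only on the increments after $t_k$. Given the increments after $t_{k+1}$, it is centered, with variance $a_k|h_k|_0^2\le a_k\delta^2\bar a$. Hence the $X_k$ are orthogonal, and
$$|\mathbb E\,DF|\le\delta\|F\|_2.\tag{7}$$

*Step 3: derivatives of the values.* Fix $x\in A$. The number $W^i_0(x)$ is a minimum over chains of feasible pairs $(x_k,u_k)$ on the intervals $[t_k,t_{k+1}]$. Put $z_0=x$ and $z_{k+1}=x_k(t_{k+1})$. In Case I the jump from $z_k$ to $x_k(t_k)$ costs $\omega(|z_k-x_k(t_k)|)$. In Case II there are no jumps.

The cost of each chain is affine in $\Phi$. So wherever the derivative of the minimum exists, it equals the derivative of the cost of any optimal chain. By (3), almost surely,
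$$D_{\psi_k}W^i_0(x)=\int_{t_k}^{t_{k+1}}h_k(x_k(r))\,da(r).$$
Since $|h_k(x_k(r))-h_k(z_{k+1})|\le\delta$, we obtain
$$\Big|DW^i_0(x)-\frac1{\bar a}\sum_ka_kw_{k+1}(z_{k+1})\Big|\le e,\qquad|DW_0^i(x)|\le K+1.$$

Consider a chain that is optimal for $g^1$, and let $c_k$ be the cost of its $k$-th step. Then
$$W^1_k(z_k)=c_k+W^1_{k+1}(z_{k+1}),\qquad W^2_k(z_k)\le c_k+W^2_{k+1}(z_{k+1}).$$
So $w_k(z_k)$ is nondecreasing in $k$. Along a chain optimal for $g^2$ it is nonincreasing. Consequently
$$DW^1_0(x)-w(x)+e\ge0,\qquad w(x)+e-DW^2_0(x)\ge0.$$
The sum of these two nonnegative variables is $2e-Dw(x)$. By (7) and $|w|\le K$, its expectation is at most $C\delta$. Hence $\mathbb E|DW^i_0(x)-w(x)|\le C\delta$. Since $|DW_0^i(x)-w(x)|\le2K+1$, it follows that
$$\|DW^i_0(x)-w(x)\|_2\le C\sqrt\delta,\qquad i=1,2.\tag{8}$$

*Step 4: conclusion.* Put $F_1=w(x)-w(y)$ and $F_2=W^1_0(x)-W^1_0(y)$. Then $|F_1|\le2K$. Also $\|F_2\|_2\le C$, because $W_0^1$ has modulus $Y_s\omega$. By (8),
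$$\|DF_1\|_2+\|DF_2-F_1\|_2\le C\sqrt\delta.$$
Take expectations in the identity
$$F_1^2=D(F_1F_2)-F_2\,DF_1-F_1(DF_2-F_1)$$
and use (7). This gives $\mathbb EF_1^2\le C\sqrt\delta$. It remains to choose $\delta$ small. □

**Lemma 4.5.** *For all $\delta,R>0$ there are $\tau,\Lambda>0$ with the following property. If the mesh is at most $\tau$ and $a(T)-a(s)\ge\Lambda$, then, with probability at least $1-\delta$,*
$$\operatorname{osc}(Qg-Qg')\le\delta\quad\text{for all }g,g'\text{ with modulus }R\omega.$$

*Proof.* We may assume that $g$ and $g'$ vanish at a fixed point. Such functions have a finite $\delta/8$-net in $C(A)$. Choose $R'$ with $\sup_t\mathbb P(Y_t>R')\le\delta/2$. Choose a finite $A'\subset A$ such that $R'\omega(\operatorname{dist}(x,A'))\le\delta/16$ on $A$.

Apply Lemma 4.4 and Chebyshev's inequality. With probability at least $1-\delta/2$, we have $|w(x)-w(y)|\le\delta/4$ for all $x,y\in A'$ and all pairs $g^1,g^2$ in the net. If also $Y_s\le R'$, then $\operatorname{osc}w\le\delta/2$ for these pairs. Replacing net elements by $g,g'$ adds at most $\delta/2$. □

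**Example 4.6.** Let $A\supset\mathbb B$ be compact and convex with $C^1$ boundary. Take $U(t)=\mathbb B$, $f=u$ and $L=L_0(t,x)+\kappa(|u|)$. Here $L_0$ is bounded, measurable in $t$ and uniformly Lipschitz in $x$, and $\kappa$ is continuous, convex and nondecreasing. Then (h) holds.

For small $\eta$, the vectors of $\mathcal N(y)$ lie within $1/4$ of each other. Taking one of them as $w$ gives (OPC).

To check (R), let $D=\operatorname{diam}A$ and $T_0=2D$. We may assume $d=|y_0-x(t)|>0$, and we put $\lambda=d/(1+d)$. Let $\tilde x$ be the projection of $x(\cdot)+y_0-x(t)$ onto $A$. Then $|\tilde x'|\le|x'|$ and $|\tilde x-x|\le d$. Define $y$ in two pieces.

* On $[t,t+D]$ put $y=(1-\lambda)\tilde x+\lambda\zeta$, where $\zeta$ moves at constant velocity from $y_0$ to $(x-\tilde x)(t+D)/d\in\mathbb B$. Then $y(t+D)=(1-\lambda)x(t+D)$.
* On $[t+D,t+2D]$ put $y=(1-\lambda)x+\lambda\zeta$, where $\zeta$ moves at constant velocity from $0$ to $x(t+2D)$.

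This trajectory is feasible and has the required endpoints. It satisfies $\|y-x\|_\infty\le(1+D)d$ and $|y'|\le(1-\lambda)|x'|+\lambda$. Hence (R) holds with a linear modulus.

*Proof of Theorem 3.2.* We begin with (ii), using Case II, where $Q$ is just the operator $S$ of the interval. Choose $R$ with $\sup_t\mathbb P(Y_t>R)\le\delta/2$. By (6), with probability at least $1-\delta/2$ all the functions $S_{T-T_0,T}g$ have modulus $R\omega$. Apply Lemma 4.5 on $[s,T-T_0]$ with $\delta/2$. This proves the estimate, after increasing $\Lambda$ by $\bar\sigma^2T_0$.

If $a(\infty)=\infty$, then $\Delta(s,T)\to0$ in probability. By (5) the convergence is almost sure, and (U) follows.

We turn to (i). First fix a deterministic modulus $\omega$ and use Case I. If a weak solution $W$ has modulus $\omega$ at all times, then $W(s,\cdot)=QW(T,\cdot)$ for every partition. Apply Lemma 4.5 with $R=1$, for each integer $s$, and let $\delta\to0$. We find that, almost surely, any two weak solutions with modulus $\omega$ differ by a constant.

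It remains to allow the modulus to depend on $\Phi$. Equicontinuous weak solutions are jointly continuous, by Definition 3.1-(a). In the Polish space $C([0,\infty);E)\times C([0,\infty)\times A)^2$, consider the set of triples $(\Phi,W,W')$ such that $W,W'$ are equicontinuous weak solutions with nonconstant difference. This set is Borel. Indeed, the identities of Proposition 4.2 are closed conditions by (3), and equicontinuity is expressed through the lower semicontinuous functionals
$$\omega_W(r)=\sup\{|W(t,x)-W(t,y)|:t\ge0,\ |x-y|\le r\}.$$

By the Jankov-von Neumann theorem [23, Theorem 18.1], the projection of this set onto the first factor is universally measurable and carries a universally measurable choice of $(W,W')$. Suppose that the projection has positive probability. By Egorov's theorem, it has a subset of positive probability on which $\omega_W+\omega_{W'}$ is uniformly bounded and tends to zero uniformly as $r\to0$. On that subset $W$ and $W'$ have a common deterministic modulus. This contradicts what we have just proved.

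Finally we prove (iii). The assumptions hold by Example 4.6. Put $\Psi(t)=\Phi(t)-\Xi(a(\infty))$. Almost surely there is $t_0$ with $\|\Psi(t)\|_E\le1/2$ for $t\ge t_0$. Given a $\frac12$-Lipschitz function $g$, set $W(t,\cdot)=g-\Psi(t)$ for $t\ge t_0$. For a feasible pair on $[s,t]\subset[t_0,\infty)$,
$$J_{s,t}(x,u)+W(t,x(t))-W(s,x(s))=\int_s^t\big(|x'|-\langle\nabla\Psi(r,x),x'\rangle\big)dr+g(x(t))-g(x(s))\ge0,$$
with equality for constant trajectories. Extend $W$ by $W(s,\cdot)=S_{s,t_0}W(t_0,\cdot)$ for $s<t_0$. By Proposition 4.2 and (6), it is an equicontinuous weak solution. Functions $g$ that are distinct modulo constants give solutions that are distinct modulo constants. □

*Proof of Theorem 3.3.* Assume (i). Then $\sigma>0$ everywhere. Consider a problem satisfying (h), (OPC) and (C). Fix $\rho>0$ so small that $d:=(5+M)\rho/r_*\le1$, and put $\ell=2(T_0+\rho+d)$. Choose $h\in E_0$ with $\big|h(x)-|x-x_*|\big|\le\rho$ on $A$, and choose $\lambda$ with $\lambda\rho^2>2M\ell+2\rho$.

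Consider an interval $[s,s+\ell]$ with midpoint $s_*$, and set
$$I_-=[s_*-d-\rho,\,s_*-d],\qquad I_+=[s_*+d,\,s_*+d+\rho].$$
Let $\psi$ be given by (2) with $\theta=\lambda\sigma^{-2}\mathbf 1_{I_-\cup I_+}$. Let $\Omega_s$ be the event $\|\Phi-\psi\|_{s,s+\ell}\le\rho/(1+M\ell)$. On $\Omega_s$, (3) gives, for every feasible pair,
$$\Big|J_{s,s+\ell}(x,u)-\int_s^{s+\ell}L(t,x,u)\,dt-\lambda\int_{I_-\cup I_+}h(x(t))\,dt\Big|\le\rho.\tag{9}$$

Let $c(y,z)$ be the least cost of going from $y$ to $z$ on $[s,s+\ell]$. By (C), we can go from $y$ to $x_*$ in time $T_0$, rest there, and use the last $T_0$ units of time to reach $z$. Hence, on $\Omega_s$,
$$c(y,z)\le M\ell+2\lambda\rho^2+\rho.$$
A trajectory that stays farther than $5\rho$ from $x_*$ throughout $I_-$, or throughout $I_+$, costs at least $-M\ell+3\lambda\rho^2-\rho$. By the choice of $\lambda$ it is not optimal. So every optimal trajectory satisfies
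$$|x(s_*\pm d)-x_*|\le(5+M)\rho=r_*d.$$

On $[s_*-d,s_*+d]$ replace such a trajectory by two segments that meet at $x_*$ at time $s_*$. The new trajectory is feasible, by (C) and measurable selection. By (9) its cost is larger by at most $\delta_\rho:=4Md+2\rho$.

Let $c_-(y)$ be the least cost from $(s,y)$ to $(s_*,x_*)$, and let $c_+(z)$ be the least cost from $(s_*,x_*)$ to $(s+\ell,z)$. We have shown that
$$c_-(y)+c_+(z)-\delta_\rho\le c(y,z)\le c_-(y)+c_+(z).$$
Therefore $\operatorname{osc}(S_{s,s+\ell}g-c_-)\le\delta_\rho$ for all $g\in\mathcal G$, and $\Delta(s,s+\ell)\le2\delta_\rho$ on $\Omega_s$.

The events $\Omega_{j\ell}$, $j\ge0$, are independent. By (G2),
$$\mathbb P(\Omega_{j\ell})\ge c_0\exp\big(-C_0/\sigma((j+1)\ell)^2\big),$$
with $c_0,C_0>0$ independent of $j$. There are arbitrarily large $t$ with $\sigma(t)^2\log t\ge2C_0$. For such $t$, each of the first $\lfloor t/\ell\rfloor$ probabilities is at least $c_0t^{-1/2}$. So the series of probabilities diverges, and almost surely infinitely many of the events occur. By (5), $\lim_T\Delta(s,T)\le2\delta_\rho$ for all $s$. Letting $\rho\to0$ along a sequence proves (U).

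Now suppose that (i) fails, and let $n=2$. By (G3) and the Borel-Cantelli lemma, there is a deterministic $R$ such that, almost surely,
$$\|\Phi\|_{k,k+1}\le R\quad\text{for all large integers }k.\tag{10}$$
Put $K=9R+1$ and $A=\{1\le|x|\le2\}$. Use polar coordinates $(\varrho,\varphi)$, and let $|\varphi|\in[0,\pi]$ be the distance from $\varphi$ to $2\pi\mathbb Z$. Consider
$$\varrho'=u_1,\qquad\varphi'=-\sin\varphi-u_2,\qquad u\in[-1,1]\times[0,2],\qquad L=K(|\varphi|+u_2).$$
Extend the data to $\mathbb R^2$ with a smooth cutoff that equals $1$ near $A$ and has compact support away from the origin. We check the assumptions.

* The data are affine in $u$, so (h) holds.
* Replacing $u_1$ by $1$ near the outer circle, and by $-1$ near the inner circle, gives (OPC) for small $\eta$.
* The angular velocity $-1$ is available everywhere. At $\varphi=-\pi/2$ all angular velocities in $[-1,1]$ are available. So (C) holds, with $T_0=4\pi+1$ and with $x_*$ the point $(\varrho,\varphi)=(3/2,-\pi/2)$.

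To a feasible pair $(x,u)$ associate the trajectory $x^0$ with the same radius, angle zero, and control $u^0=(u_1,0)$. We have
$$|\varphi'|\le|\varphi|+u_2,\qquad|x-x^0|\le2|\varphi|,\qquad|x'-(x^0)'|\le3(|\varphi|+u_2),\qquad|(x^0)'|\le1.$$
Put $q_k=\int_k^{k+1}(|\varphi|+u_2)\,dt$. Then $|\varphi(k+1)|\le2q_k$. When the bound in (10) holds, the definition of $I$ gives
$$|I_{k,k+1}(\Phi,x)-I_{k,k+1}(\Phi,x^0)|\le R(4q_k+2q_k+3q_k)=9Rq_k.$$
Fix an integer $k$ from which (10) holds, with $4Ke^{-k}\le1$. For all integers $T>k$,
$$\int_k^T(|\varphi|+u_2)\,dt\ \le\ J_{k,T}(x,u)-J_{k,T}(x^0,u^0)\ \le\ 2K\int_k^T(|\varphi|+u_2)\,dt.\tag{11}$$

The functions $\varphi_0(t)=0$ and $\varphi_1(t)=-2\arctan e^{-t}$ solve $\varphi'=-\sin\varphi$. For $i=0,1$, let $g^i_T$ equal $0$ on the segment $\{\varphi=\varphi_i(T)\}$ and $+\infty$ elsewhere. Let $m_T$ be the least cost on $[k,T]$ among trajectories of angle zero, and put $V^i_T=S_{k,T}g^i_T-m_T$. By (11), $V^i_T\ge0$. Moreover:

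* $\min V^0_T=0$.
* $V^0_T\ge\pi$ on the relatively open set $O=\{-\pi<\varphi<0\}$. Indeed, a lifted angle starting in $(-\pi,0)$ stays negative, because $\varphi'\le-\sin\varphi$. To end in $2\pi\mathbb Z$ it must reach $-2\pi$, so $\int|\varphi'|\ge\pi$.
* $V^1_T\le1$ at some point of the compact segment $\{\varphi=\varphi_1(k)\}\subset O$. To see this, combine the radius that attains $m_T$ with the angle $\varphi_1$, and use $2K\int_k^\infty|\varphi_1|\le4Ke^{-k}$.

These properties pass to $\Gamma$-limits. So Proposition 4.3 gives weak solutions $W^0,W^1$, real valued by (C), that have them at time $k$. Then $(W^1-W^0)(k,\cdot)$ is nonnegative at a minimum point of $W^0(k,\cdot)$, and it is at most $1-\pi$ at a point of $O$. Thus it is not constant. □

## 5 Optimal Trajectories and Vanishing Discount

In this section we assume (N), (h), (OPC), and one of the following:

* (R) holds and $\int_0^\infty\sigma^2=\infty$;
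* (C) holds, $\sigma$ is nonincreasing, and $\limsup_{t\to\infty}\sigma(t)^2\log t=\infty$.

Let $W$ be the weak solution given by (U). Following [20], a feasible trajectory on $[0,\infty)$ is *finitely optimal* if, for every $T$, it has the least cost $J_{0,T}$ among feasible trajectories with the same endpoints.

**Corollary 5.1.** *Suppose also that $\sigma>0$ a.e., and fix $x_0\in A$. Almost surely there is exactly one finitely optimal trajectory $\bar x$ starting at $x_0$. Moreover, for all $T_j\to\infty$ and $g_j\in\mathcal G$, any optimal trajectories for $S_{0,T_j}g_j(x_0)$ converge to $\bar x$ locally uniformly.*

*Proof.* For an integer $q\ge1$, let $F$ be the minimum of
$$J_{0,q}(x,u)+W(q,x(q))-W(q,x_0)\tag{12}$$
over feasible pairs starting at $x_0$. The function $W(q,\cdot)-W(q,x_0)$ is the uniform limit of $S_{q,T}0-S_{q,T}0(x_0)$. So $F$ is measurable, and the terminal cost in (12) depends only on the increments after $q$.

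Take $\psi$ in (2) with $\theta=\mathbf 1_{[0,r]}$, where $r\le q$ is rational and $h$ ranges over a countable subset of $E_0$ that is dense in $C(A)$. By (G1), almost surely all the derivatives $D_\psi F$ exist. As in Step 3 of Lemma 4.4, all minimizers of (12) then have the same integrals $\int_0^rh(x(t))\sigma(t)^2dt$. Since $\sigma>0$ a.e., the minimizing trajectory is unique.

By Proposition 4.2, these minimizers are restrictions of a single trajectory $\bar x$, which is finitely optimal.

An optimal pair for $S_{0,T_j}g_j(x_0)$ minimizes (12) up to an error $\Delta(q,T_j)$, which tends to zero. Compactness and lower semicontinuity give convergence to $\bar x$ on $[0,q]$.

Finally, a finitely optimal trajectory $x$ is optimal for the terminal cost that equals $0$ at $x(T_j)$ and $+\infty$ elsewhere. Hence $x=\bar x$. □

For $\lambda>0$, discount the whole cost by replacing $L$ with $e^{-\lambda t}L$ and $\Phi$ with
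$$\Phi_\lambda(t)=e^{-\lambda t}\Phi(t)+\lambda\int_0^te^{-\lambda r}\Phi(r)\,dr.$$
Let $S^\lambda$ denote the corresponding operators. Almost surely $\|\Phi(t)\|_E=O(t)$, so $\sum_k\|\Phi_\lambda\|_{k,k+1}<\infty$. By (3), the discounted value function $V_\lambda(t,\cdot)=\lim_TS^\lambda_{t,T}0$ exists as a uniform limit. The next result is a nonautonomous, almost sure counterpart of the vanishing discount theorem of [12].

**Corollary 5.2.** *Almost surely, $\operatorname{osc}(V_\lambda(0,\cdot)-W(0,\cdot))\to0$ as $\lambda\to0+$.*

*Proof.* Fix $T\ge T_0$. By (3), $\sup_{g\in\mathcal G}\|S^\lambda_{0,T}g-S_{0,T}g\|_\infty\to0$. We also have $V_\lambda(0,\cdot)=S^\lambda_{0,T}V_\lambda(T,\cdot)$ and $W(0,\cdot)=S_{0,T}W(T,\cdot)$. So the upper limit of the oscillation is at most $\Delta(0,T)$. Let $T\to\infty$. □

## Appendix

*Proof of Proposition 4.2.* Replacing $W,L$ by $W+\Phi,L^\Phi$, we may assume $\Phi=0$. All assertions concern bounded time intervals. We may therefore set the running cost equal to zero after a large time, so that the assumptions of [4] hold. Let $M$ bound the new data.

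Let $W$ be a weak solution. By (a), $W$ is lower semicontinuous and $W(t,\cdot)\in\mathcal G$. We use two consequences of (a) and (b) established in [4], neither of which involves a condition at infinity.

* From each $(s,x)\in\operatorname{dom}W$ starts a feasible pair with $W(s,x)\ge J_{s,t}(x,u)+W(t,x(t))$ for all $t\ge s$. This is [4, (27)], which follows from the viability theorem [17, Corollary 3.2].
* If $0<s<t$ and a feasible trajectory lies in $\operatorname{int}A$ on $[s,t]$, then $W(s,x(s))\le J_{s,t}(x,u)+W(t,x(t))$. This is [4, Lemma 4.6].

The first fact gives $W(s,\cdot)\ge S_{s,t}W(t,\cdot)$.

For the reverse inequality, let $(x,u)$ be feasible on $[s,t]$ with $W(t,x(t))<\infty$, and fix $0<\ell<t-s$. By (c) there are $t_j\to t-$ and $y_j\to x(t)$, with $y_j\in\operatorname{int}A$, such that $W(t_j,y_j)\to W(t,x(t))$. Lemma 4.1 provides trajectories in $\operatorname{int}A$ on $[t_j-\ell,t_j]$ that end at $y_j$ and approach $(x,u)$ in position and cost. The second fact and lower semicontinuity yield
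$$W(t-\ell,x(t-\ell))\le J_{t-\ell,t}(x,u)+W(t,x(t)).$$
Let $\ell\to t-s$ and use lower semicontinuity again.

Conversely, suppose that $W(t,\cdot)\in\mathcal G$ and $W(s,\cdot)=S_{s,t}W(t,\cdot)$. An optimal pair carries each point of $\operatorname{epi}W(s,\cdot)$ to a point of $\operatorname{epi}W(t,\cdot)$ at distance at most $2M(t-s)$. A feasible pair run backward does the same in the other direction. This proves (a), and hence the lower semicontinuity of $W$.

By Lemma 4.1, each $(t,x)$ with $t>0$ is the endpoint of a trajectory $y$ that lies in $\operatorname{int}A$ at earlier times. Along it $W(s,y(s))\le W(t,x)+M(t-s)$. This proves (c).

For (b) we argue as in [4, Propositions 4.4 and 4.9]. By [18, Corollary 2.7 and Theorem 2.9], there is a null set of times outside which two facts hold for the system augmented by its cost:

* along any trajectory from $(t,x)$, the right difference quotients of position and cost accumulate at some $(f(t,x,\bar u),L(t,x,\bar u)+r)$, with $\bar u\in U(t)$ and $r\ge0$;
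* for every $u\in U(t)$, some trajectory ending at $(t,x)$ has left derivative $f(t,x,u)$, and its cost on $[t-\varepsilon,t]$ is at most $\varepsilon L(t,x,u)+o(\varepsilon)$.

Fix such a time $t$ and $x\in\operatorname{dom}W(t,\cdot)$. Applying the first fact to an optimal pair gives
$$(1,f(t,x,\bar u),-L(t,x,\bar u))\in T_{\operatorname{epi}W}(t,x,W(t,x)).$$
If $x\in\operatorname{int}A$, the trajectories in the second fact are feasible near $t$. So the same cone contains $(-1,-f(t,x,u),L(t,x,u))$ for every $u\in U(t)$. Pairing these vectors with elements of the polar cone proves (b). □
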